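\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assh}{Hypothesis}
\newdefinition{defi}{Definition}

\newcommand{\calC}{\mathcal C}
\newcommand{\calP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Bena\"im--Le Boudec Theorem\\
on the Stationary Regime of Mean Field Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that stochastic processes on a Polish space converge in law to a
deterministic process at each fixed time, along any subsequence on which
their initial conditions converge. Bena\"im and Le Boudec showed that limit
points of their invariant probabilities are then invariant for the
deterministic process. We prove this with one explicit sequence of Lipschitz
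test functions, using only the definition of weak convergence and the
monotone convergence theorem. Time may be discrete or continuous.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A mean field limit theorem describes a large random system over a finite
time, whereas applications are often concerned with its stationary regime.
The two are linked by Theorem~1 of \citet{BLB}. Let $Y^N$ be processes on a
Polish space such that, for each fixed $t$, $Y^N(t)$ converges in law to a
point $\varphi_t(x)$ whenever the initial conditions converge to $x$,
subsequences being allowed. Then every limit point of a sequence $\Pi^N$ of
invariant probabilities of the $Y^N$ is invariant for $\varphi$. This note
gives a simpler proof of that theorem.

The difficulty is to pass to the limit in an integral in which both the
function and the measure depend on $N$. \citet{BLB} do so with Skorohod's
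representation theorem, as does \citet{LB} for reversible processes. One may
instead invoke the continuous mapping theorem for varying maps
\citep[Theorem~5.5]{Bil}, or Fatou's lemma for weakly converging measures
\citep{Ser,FKZ}; see also \citet{Karr} for related results on Markov chains.
In each case the work is done by the quoted result. The shortest earlier
route that we know is the proof of this Fatou lemma by \citet{FKZ}. It forms
the infimum of the functions of index at least $m$, replaces it by its lower
semicontinuous envelope, applies the portmanteau inequality for
semicontinuous functions, and lets $m\to\infty$. That inequality needs an
approximation argument and a limit of its own.

We keep the tail infimum and the final monotone limit from that proof, but
we add to the infimum a distance penalty whose weight is the tail index $m$
itself. The result is a bounded Lipschitz function, to which the definition
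of weak convergence applies as it stands. The semicontinuous envelope and
the portmanteau theorem disappear, and no coupling or compactness argument
takes their place. The penalty is a classical device: it defines the
Pasch--Hausdorff envelope \citep[Chapter~9]{RW}. Such envelopes are a
standard way of computing $\Gamma$-limits \citep[Chapter~9]{DM}, and they
appear alongside the above Fatou lemma in \citet{FKR}. Our contribution is
the shortcut, and not the theorem or these tools.

One point of wording needs care. \citet{BLB} state their convergence
hypothesis for full sequences of initial conditions, but their proof applies
it to subsequences. We state it in the form in which they use it. The two
forms are equivalent when every state is a limit of admissible initial
conditions, as in the usual mean field models. In general they are not, and
with the full sequence form alone the conclusion can fail
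(Section~\ref{sec-ex}). Corollary~\ref{coro-full} gives the exact condition
under which that form suffices. We end with the special case in which the
$\Pi^N$ are tight and all trajectories of $\varphi$ have the same limit.

\section{Assumptions and Notation}

\subsection{The Random Processes}

The setting is that of \citet{BLB}. Let $(E,d)$ be a Polish space. Replacing
$d$ by $\min(d,1)$, we take $d\leq 1$. Write $\calC_b(E)$ for the bounded
continuous real functions on $E$ and $\calP(E)$ for the Borel probabilities.
A probability $\Pi$ is a \emph{limit point} of a sequence $\Pi^N$ in
$\calP(E)$ if, along some subsequence, $\int f\,d\Pi^N\to\int f\,d\Pi$ for
all $f\in\calC_b(E)$.

The time set $\T$ is $\mathbb N$ or $[0,\infty)$. For $N=1,2,\dots$, let
$(Y^N(t))_{t\in\T}$ be a process with values in $E$, let $E^N$ be the
support of $Y^N(0)$, and put
\[
P^N_th(y)=\E\left[\,h(Y^N(t))\mid Y^N(0)=y\,\right],
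\qquad h\in\calC_b(E).
\]
\citet{BLB} take $P^N_th$ to be continuous. We only need it to be
measurable, with values in $[0,1]$ when $h$ has values in $[0,1]$.

\begin{defi}
We call $\Pi^N\in\calP(E)$ invariant for $Y^N$ when $\Pi^N(E^N)=1$ and
$\int P^N_th\,d\Pi^N=\int h\,d\Pi^N$ for all $t\in\T$ and $h\in\calC_b(E)$.
\end{defi}

\subsection{The Deterministic Process}

A deterministic process is any family $\varphi=(\varphi_t)_{t\in\T}$ of
measurable maps from $E$ to $E$.

\begin{defi}
We call $\Pi\in\calP(E)$ invariant for $\varphi$ when
$\int h\circ\varphi_t\,d\Pi=\int h\,d\Pi$ for all $t\in\T$ and
$h\in\calC_b(E)$.
\end{defi}

\subsection{Convergence Hypothesis}

\begin{assh}\label{hyp}
For every $x\in E$ the following holds. If $N_1<N_2<\cdots$ and points
$y_k\in E^{N_k}$ converge to $x$, then
\[
\lim_{k\to\infty}P^{N_k}_th(y_k)=h(\varphi_t(x))
\qquad\mbox{for all } t\in\T \mbox{ and } h\in\calC_b(E).
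\]
\end{assh}

The \emph{full sequence form} of the hypothesis asks for this only when
$N_k=k$. It says nothing about points $x$ outside the set
\[
L=\Big\{x\in E:\ \lim_{N\to\infty}d(x,E^N)=0\Big\},
\]
which is closed because the functions $d(\cdot,E^N)$ are $1$-Lipschitz. At a
point $x\in L$ the two forms are equivalent, since a sequence
$y_k\in E^{N_k}$ converging to $x$ can be completed, at the missing indices
$N$, by points of $E^N$ converging to $x$.

\subsection{Examples}\label{sec-ex}

We have $L=E$ if $E^N=E$ for all $N$. We also have $L=E$ for occupancy
measures, where $E=\calP(S)$ with $S$ a compact metric space and $E^N$
consists of the averages of $N$ Dirac masses. Indeed, by rounding the
weights, $L$ contains the finitely supported probabilities, and these are
dense. In both cases the two forms of the hypothesis coincide.

For a case in which they differ, take $E=[0,1]$ and $\varphi_t(x)=e^{-t}x$.
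Let $Y^N$ be constant in time, started at $0$ for even $N$ and at $1$ for
odd $N$. Then $L$ is empty, so the full sequence form holds vacuously. The
Dirac mass at $1$ is a limit point of invariant probabilities of the $Y^N$,
but it is not invariant for $\varphi$.

\section{Limits of Invariant Probabilities}

\subsection{Main Theorem}

\begin{thm}[Bena\"im and Le Boudec]\label{thm-main}
For each $N$ let $\Pi^N$ be invariant for $Y^N$, and let $\Pi$ be a limit
point of this sequence. If Hypothesis~\ref{hyp} holds, or merely holds at
$\Pi$-almost every $x$, then $\Pi$ is invariant for $\varphi$.
\end{thm}

\begin{proof}
Fix $t\in\T$ and $h\in\calC_b(E)$; after an affine change, $0\leq h\leq1$.
For $m=1,2,\dots$ put
\[
f_m(x)=\inf\left\{P^N_th(y)+m\,d(x,y)\ :\ N\geq m,\ y\in E^N\right\}.
\]
Then $0\leq f_m\leq 1+m$ and $f_m\leq f_{m+1}$. As an infimum of
$m$-Lipschitz functions, $f_m$ is $m$-Lipschitz, so $f_m\in\calC_b(E)$.

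For $N\geq m$, the choice $y=x$ shows that $f_m\leq P^N_th$ on $E^N$. By
invariance, $\int f_m\,d\Pi^N\leq\int h\,d\Pi^N$. Letting $N\to\infty$ along
a subsequence on which $\Pi^N$ converges to $\Pi$, we get
\begin{equation}\label{eq-1}
\int f_m\,d\Pi\leq\int h\,d\Pi .
\end{equation}

Next, at every $x$ where Hypothesis~\ref{hyp} holds,
\begin{equation}\label{eq-2}
h(\varphi_t(x))\leq\sup_m f_m(x).
\end{equation}
Indeed, let $c$ be any real number larger than the right-hand side. For each
$m$ there are $N_m\geq m$ and $y_m\in E^{N_m}$ with
$P^{N_m}_th(y_m)+m\,d(x,y_m)<c$. Both terms are nonnegative, so $y_m\to x$
and $P^{N_m}_th(y_m)<c$. The hypothesis, along a subsequence on which $N_m$
is strictly increasing, gives $h(\varphi_t(x))\leq c$.

By \eqref{eq-2}, monotone convergence and \eqref{eq-1},
\[
\int h\circ\varphi_t\,d\Pi\ \leq\ \sup_m\int f_m\,d\Pi\ \leq\ \int h\,d\Pi .
\]
The same inequality for $1-h$ gives equality.
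\end{proof}

The proof uses neither completeness nor separability, so it is valid in any
metric space.

\subsection{The Full Sequence Case}

\begin{coro}\label{coro-full}
Let $\Pi^N$ and $\Pi$ be as in Theorem~\ref{thm-main}, and assume only the
full sequence form of Hypothesis~\ref{hyp}. If $\Pi(L)=1$, then $\Pi$ is
invariant for $\varphi$. The condition $\Pi(L)=1$ holds in particular when
the whole sequence $\Pi^N$ converges to $\Pi$.
\end{coro}

\begin{proof}
The two forms agree on $L$, so the first claim follows from
Theorem~\ref{thm-main}. Suppose that $\Pi^N\to\Pi$, let $x$ be in the
support of $\Pi$, and let $r>0$. The function $(r-d(x,\cdot))^+$ has a
positive integral under $\Pi$, hence under $\Pi^N$ for all large $N$, and
for these $N$ we have $d(x,E^N)<r$. So $L$ contains the support of $\Pi$,
which has probability one because $E$ is separable.
\end{proof}

The condition $\Pi(L)=1$ is sharp. Suppose that $\Pi(L)<1$. Then $L\neq E$,
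so $E$ has two distinct points $a$ and $b$. For $z\in\{a,b\}$ let
$\varphi^z_t$ equal $\varphi_t$ on $L$ and $z$ outside $L$. Both $\varphi^a$
and $\varphi^b$ satisfy the full sequence form. With $h=d(a,\cdot)$,
\[
\int h\circ\varphi^b_t\,d\Pi-\int h\circ\varphi^a_t\,d\Pi
=d(a,b)\,\Pi(E\setminus L)>0,
\]
so $\Pi$ is not invariant for both.

\subsection{The Case of a Unique Limit Point}

A standard argument now recovers Corollary~1 of \citet{BLB}, without their
assumption that $\varphi$ is a continuous semi-flow.

\begin{coro}
Under Hypothesis~\ref{hyp}, let $\Pi^N$ be invariant for $Y^N$ and suppose
that
\begin{enumerate}
\item the probabilities $\Pi^N$ form a tight family;
\item for some $y^*\in E$, every trajectory $\varphi_t(x)$ tends to $y^*$ as
$t\to\infty$.
\end{enumerate}
Then $\Pi^N\to\delta_{y^*}$ weakly.
\end{coro}

\begin{proof}
Let $\Pi$ be a limit point and $h\in\calC_b(E)$. By Theorem~\ref{thm-main}
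and dominated convergence,
$\int h\,d\Pi=\int h\circ\varphi_n\,d\Pi\to h(y^*)$ as $n\to\infty$, so
$\Pi=\delta_{y^*}$. By Prohorov's theorem \citep[Theorem~6.1]{Bil}, a tight
sequence of probabilities has a weakly convergent subsequence. Thus every
subsequence of $\Pi^N$ has a further subsequence converging to
$\delta_{y^*}$, and the claim follows.
\end{proof}

\end{document}
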